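# Nonparametric Regression with Stationary Errors: Fixed Designs That Need No Mixing Condition

Claude

*Autonomous unpublished manuscript*

## Summary

Observations $Y_i=g(x_i)+e_i$ are taken in time order at nonrandom points of $[0,1]$. The errors are strictly stationary, satisfy no mixing condition, and may have a law chosen with knowledge of the design. We show that, up to an additive constant, a suitable design allows $g$ to be estimated at the rate for independent errors, or nearly so.

First we construct an explicit design sequence and an estimator $g_{1n}$ with the following property. If $E|e_1|^p<\infty$ for some $p>0$, and $g$ is Lipschitz of any order $\alpha$ below a preassigned bound, then with probability one

$$\sup_x|g_{1n}(x)-g(x)-\bar e_n|\le n^{-\alpha/(2\alpha+1)+o(1)},$$

where $\bar e_n$ is the average error. The design is built from lines over a finite field. Next, for bounded errors and $\alpha\le1$, a second fixed design lets the Cheng–Lin kernel estimator recover $g-g(0)$ at the exact minimax rate $(\log n/n)^{\alpha/(2\alpha+1)}$, in root mean square uniform error. Neither rate is attainable if strict stationarity is weakened to covariance stationarity, or if the points $i/n$ are visited from left to right. Isotonic versions are also given.

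*AMS subject classifications:* Primary 62G08; Secondary 62K05, 60G10.

*Key words and phrases:* Fixed design; isotonic regression; Nikodym set; stationary errors; uniform convergence.

## 1. Introduction

Suppose that the observation made at time $i$ is

$$Y_i=g(x_i)+e_i,\qquad i=1,2,\ldots, \tag{1.1}$$

where $g$ is unknown and the points $x_i\in[0,1]$ are fixed in advance. Kernel estimators for this model go back to Priestley and Chao (1972), Clark (1977), Gasser and Müller (1979), and Cheng and Lin (1979). For i.i.d. errors with three moments and $g$ Lipschitz of order 1, Cheng and Lin obtained the almost sure uniform rate $n^{-1/3}\log n$. The optimal uniform rate for smoothness $\alpha$ is $(\log n/n)^{\alpha/(2\alpha+1)}$; see Stone (1982).

Later work, from Roussas (1989) to Matsuoka and Torrent (2026), replaces independence by conditions of weak dependence. For the design $x_i=i/n$ some such condition is needed, since long memory slows the optimal rate (Hall and Hart, 1990). If the design is random and independent of the errors, dependence does much less harm (Efromovich, 1999; Yang, 2001). That protection, however, is an average over designs for a given error law. It does not produce one design that is good for all laws. Systematic designs for correlated errors have been studied in parametric models by Bickel and Herzberg (1979) and Kiefer and Wynn (1984), among others.

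We ask whether one *fixed* design can give the uniform rate of the independent case for *every* stationary error sequence. Throughout, stationary means strictly stationary. The example $e_1=e_2=\cdots$ shows that the level of $g$ cannot be recovered in this generality. We therefore estimate $g_0=g-g(0)$, or $g+\bar e_n$ with $\bar e_n=n^{-1}\sum_{i\le n}e_i$.

Section 2 answers the question, up to a factor $n^{o(1)}$ when some moment is finite (Theorem 1), and up to a constant when the errors are bounded and $\alpha\le1$ (Theorem 2). It closes with lower bounds (Theorem 3). Section 3 treats monotone $g$.

The closest results we know with this order of quantifiers are in ergodic theory, where one realization of random weights controls a weighted sum for all stationary sequences (Assani, 1998; Cohen and Cuny, 2006). Here the number of sums to be controlled is a power of $n$, and Theorem 3(ii) shows that covariances alone cannot do this.

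Both of our designs switch between a target and a reference point, an old device of physical measurement (Dicke, 1946). A *comparison* of $z$ with sign $\varepsilon$ is a pair of consecutive observations, made at $z$ and then $0$ if $\varepsilon=1$, and in the reverse order if $\varepsilon=-1$. If it occupies times $2i-1$ and $2i$, it yields

$$\Delta_i=\varepsilon(Y_{2i-1}-Y_{2i})=g_0(z)+\varepsilon\eta_i,\qquad \eta_i=e_{2i-1}-e_{2i}. \tag{1.2}$$

The sequence $\{\eta_i\}$ is stationary. We now describe the two procedures, writing $\iota=\sqrt{-1}$.

**(a) The line design.** For $m$ a power of 2, the Rudin–Shapiro signs $\varepsilon_1,\ldots,\varepsilon_m$ satisfy (Rudin, 1959)

$$\sup_t\Big|\sum_{i=1}^m\varepsilon_ie^{\iota it}\Big|^2\le2m. \tag{1.3}$$

A *block* consists of $m$ consecutive comparisons of one point $z$, with these signs. Given $\tau>0$, its estimate of $g_0(z)$ is

$$\tau^{-1}\arg\sum_i\exp(\iota\tau\Delta_i). \tag{1.4}$$

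The sum is over the block, the argument lies in $(-\pi,\pi]$, and $\arg0=0$.

Let $q$ be an odd prime and $d\ge2$. A *round* consists of $q^d$ consecutive blocks. Identify $\mathbb F_q$ with $\{0,\ldots,q-1\}$ and attach the label $v\in\mathbb F_q^d$ to block number

$$b(v)=v_1+v_2q+\cdots+v_dq^{d-1}.$$

A round serves points $z_1,\ldots,z_N$, where $N\le q^{d-1}$. To $z_j$ assign the line through the origin spanned by $(1,u)$, where $u\in\mathbb F_q^{d-1}$ lists the base $q$ digits of $j-1$. The $q-1$ blocks labelled by the nonzero points of this line are devoted to $z_j$. The median of their estimates is the estimate of $g_0(z_j)$.

*Stage* $s$ occupies the times $2^s<i\le2^{s+1}$. Put

$$\beta_s=s^{1/2}\log s,\qquad \tau=e^{-\beta_s},\qquad d=1+\lceil(s/\log s)^{1/2}\rceil .$$

For each level $l\ge1$ with $2^l\le2^se^{-\beta_s}$, the stage contains one round serving the points $j2^{-l}$, $1\le j\le2^l$. In that round $q$ is the least odd prime with $q^{d-1}\ge2^l$, and $m$ is the largest power of 2 with $2mq^d\le2^s/s$. By Bertrand's postulate, uniformly in $l$,

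$$q^d\le4^d\,2^l\,2^{s/(d-1)}=2^le^{o(\beta_s)},\qquad m\ge2^{s-l}e^{-o(\beta_s)}. \tag{1.5}$$

Thus the construction is possible for all $s$ beyond an absolute constant. All observations not otherwise assigned are made at $0$. This defines a single infinite design sequence.

Fix an integer $r\ge1$. For $2^l\ge r$, let $P_l$ denote piecewise polynomial interpolation at the nodes $j2^{-l}$, $0\le j\le2^l$. On each cell it uses the polynomial of degree $r$ through $r+1$ consecutive nodes that include the ends of the cell, selected by a fixed rule.

Given $n$ observations, take the last completed stage $s$. Let $f_l$ be the interpolant of its estimates at level $l$, with value $0$ at $0$. Set

$$\lambda_l=2^{(l-s)/2}e^{2\beta_s},$$

and let $\hat l$ be the least level such that $\sup_x|f_{\hat l}(x)-f_l(x)|\le4\lambda_l$ for all levels $l\ge\hat l$. This is the rule of Lepski (1990). The first estimator is

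$$g_{1n}(x)=f_{\hat l}(x)+n^{-1}\sum_{i=1}^n\{Y_i-f_{\hat l}(x_i)\}. \tag{1.6}$$

**(b) The switching design.** Fix an infinite sequence of signs $\varepsilon=(\varepsilon_i)$. With $2n$ observations, let the $i$th comparison be that of $i/n$ with sign $\varepsilon_i$. Let $k$ be a symmetric probability density of bounded variation that vanishes outside $[-L,L]$. The second estimator is

$$g_{2n}(x)=\frac{\sum_{i=1}^nw_i(x)\Delta_i}{\sum_{i=1}^nw_i(x)},\qquad w_i(x)=\int_{(i-1)/n}^{i/n}a_n^{-1}k\Big(\frac{x-z}{a_n}\Big)dz. \tag{1.7}$$

Away from the endpoints the denominator is 1, and $g_{2n}$ is the Cheng–Lin estimator applied to the differences.

## 2. Uniform Consistency and Optimal Rates

We use the following notation.

(I) $\|f\|=\sup_{0\le x\le1}|f(x)|$, and $|\cdot|$ is the Euclidean norm.

(II) $g\in\mathrm{Lip}(\alpha)$ means that the derivative of order $\lceil\alpha\rceil-1$ is Lipschitz of order $\alpha-\lceil\alpha\rceil+1$.

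(III) $C$ and $c$ are positive constants that may change from line to line.

The first lemma bounds the probability that one block gives a poor estimate.

**LEMMA 1.** *Let the errors be stationary, $0<p\le2$, and $\tau|g_0(z)|\le\pi/2$. Say that a block fails if*

$$\sum_i\cos\tau\eta_i<m/2\qquad\text{or}\qquad\Big|\sum_i\varepsilon_i\sin\tau\eta_i\Big|>m^{1/2}.$$

*A block fails with probability at most $6\tau^pE|\eta_1|^p$. If it does not fail, then (1.4) differs from $g_0(z)$ by at most $2\tau^{-1}m^{-1/2}$.*

**PROOF.** Put $\kappa=E\min(1,\tau^2\eta_1^2)\le\tau^pE|\eta_1|^p$. By Markov's inequality the first event has probability at most $2E(1-\cos\tau\eta_1)\le4\kappa$. The spectral representation of the stationary sequence $\{\sin\tau\eta_i\}$ and (1.3) give

$$E\Big(\sum_i\varepsilon_i\sin\tau\eta_i\Big)^2\le2m\,E\sin^2\tau\eta_1\le2m\kappa .$$

So the second event has probability at most $2\kappa$. Finally, by (1.2),

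$$\sum_ie^{\iota\tau\Delta_i}=e^{\iota\tau g_0(z)}\Big(\sum_i\cos\tau\eta_i+\iota\sum_i\varepsilon_i\sin\tau\eta_i\Big).$$

If the block does not fail, the argument of the last factor is at most $\arctan(2m^{-1/2})<\pi/2$ in absolute value. The two arguments therefore add within $(-\pi,\pi)$. □

Failure is the same function of the errors in every block, so the failure indicators form a stationary sequence. Their dependence is arbitrary, and a union bound over the lines is of no use. The next lemma treats all lines at once. It combines the transference idea of Calderón (1968) with the polynomial argument of Dvir (2009) for Kakeya and Nikodym sets. Dvir and Wigderson (2011) made a related use of that argument to save randomness in computation.

**LEMMA 2.** *Let $\{F_b:b\ge0\}$ be a stationary sequence of zeros and ones. Let $A$ be the event that some line through the origin of $\mathbb F_q^d$ has at least $(q-1)/2$ nonzero points $v$ with $F_{b(v)}=1$. Then, for $0<\theta\le1/4$,*

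$$P(A)\le\theta+(2d/\theta)^d\,P(F_0=1).$$

**PROOF.** For $w\in\{0,\ldots,q-1\}^d$, let $A_w$ be the event $A$ for the shifted sequence $\{F_{b(w)+j}:j\ge0\}$. Then $P(A_w)=P(A)$.

Extend $b$ linearly to $\mathbb Z^d$. Let $R\subset\mathbb F_q^d$ be the set of residues of those $u\in\{0,\ldots,2q-2\}^d$ for which $F_{b(u)}=1$. Its cardinality satisfies

$$E\,\#R\le(2q)^dP(F_0=1). \tag{2.1}$$

If $A_w$ occurs, some line through $w$ contains at least $(q-1)/2$ points of $R$.

Suppose that $\#R\le(\theta q/d)^d$. There are more than $(\theta q/d)^d$ monomials of degree at most $\theta q/d$ in each variable. Hence some nonzero polynomial over $\mathbb F_q$, of total degree at most $\theta q$, vanishes on $R$. Since $\theta q<(q-1)/2$, it vanishes identically on every line containing at least $(q-1)/2$ points of $R$. In particular it vanishes at every $w$ for which $A_w$ occurs. By the Schwartz–Zippel bound it has at most $\theta q\cdot q^{d-1}$ zeros. We have shown that

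$$q^{-d}\sum_wI(A_w)\le\theta+I\{\#R>(\theta q/d)^d\}.$$

Take expectations and apply Markov's inequality with (2.1). □

These two lemmas yield the first main result. The design depends on none of $g$, $\alpha$, $p$ and the error law. The estimator depends on them only through the bound $r+1$ for $\alpha$.

**THEOREM 1.** *Use the line design. Assume that $\{e_i\}$ is stationary and that $E|e_1|^p<\infty$ for some $p>0$.*

(i) *If $g$ is continuous, then $\|g_{1n}-g-\bar e_n\|\to0$ w.p.1.*

(ii) *If $g\in\mathrm{Lip}(\alpha)$ with $0<\alpha\le r+1$, then w.p.1, for all large $n$,*

$$\|g_{1n}-g-\bar e_n\|\le n^{-\alpha/(2\alpha+1)}\exp\{3(\log n)^{1/2}\log\log n\}. \tag{2.2}$$

*For fixed $\alpha$ and $p$, the probability that (2.2) fails is $O((\log n)^{-2})$, uniformly when $E|e_1|^p$, $\|g\|$ and the Lipschitz constant are bounded.*

**PROOF.** We may assume $p\le2$. For large $s$ we have $\tau\|g_0\|\le\pi/2$. Apply Lemmas 1 and 2 to a round of stage $s$, with $\theta=s^{-3}$. Since $d\log(2d/\theta)=o(\beta_s)$, the event $A$ has probability at most

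$$s^{-3}+6E|\eta_1|^p\,e^{-p\beta_s+o(\beta_s)}\le2s^{-3}$$

for large $s$. The stage has at most $s$ rounds. Hence, outside an event of probability $2s^{-2}$, fewer than half of the blocks devoted to any point in any round fail. These probabilities are summable, so it suffices to argue outside the exceptional event.

Every median at level $l$ then has error at most $2\tau^{-1}m^{-1/2}$. By (1.5) this is at most $2^{(l-s)/2}e^{\beta_s+o(\beta_s)}$. The uniform norms of the operators $P_l$ are bounded by a constant depending only on $r$. Consequently, for large $s$ and every level,

$$\|f_l-g_0\|\le\lambda_l+B_l,\qquad B_l=\sup_{j\ge l}\|P_jg_0-g_0\|.$$

Let $l^*$ be any level with $B_{l^*}\le\lambda_{l^*}$. For $l\ge l^*$ we have $\|f_l-g_0\|\le2\lambda_l$, and so $\|f_{l^*}-f_l\|\le4\lambda_l$. It follows that $\hat l\le l^*$ and $\|f_{\hat l}-g_0\|\le6\lambda_{l^*}$. By (1.6),

$$g_{1n}-g-\bar e_n=(f_{\hat l}-g_0)-n^{-1}\sum_{i\le n}(f_{\hat l}-g_0)(x_i),$$

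whence

$$\|g_{1n}-g-\bar e_n\|\le12\lambda_{l^*}. \tag{2.3}$$

For (i), uniform continuity gives $B_l\to0$. Let $l^*$ be the least level $l\ge s/2$ with $\lambda_l\ge B_{\lceil s/2\rceil}$. It exists for large $s$, because $\lambda_l$ at the highest level tends to infinity. Then

$$\lambda_{l^*}\le\max\{\lambda_{\lceil s/2\rceil},\ 2^{1/2}B_{\lceil s/2\rceil}\}\to0 .$$

For (ii), Taylor's formula gives $B_l\le C2^{-l\alpha}$. So for large $s$ we may take $l^*=\lceil s/(2\alpha+1)\rceil$, and then

$$\lambda_{l^*}\le2^{1/2}\,2^{-s\alpha/(2\alpha+1)}e^{2\beta_s}.$$

Since $2^{s+1}\le n<2^{s+2}$ and $2(\log2)^{-1/2}<3$, (2.3) implies (2.2). The meaning of "large $s$" depended only on $r$, $\alpha$, $p$ and the three bounds in the statement. This proves the last assertion. □

**REMARKS.** (a) If the errors are ergodic with mean zero, then $\bar e_n\to0$ w.p.1. Thus $g_{1n}$ is strongly uniformly consistent for every continuous $g$ and every such error sequence.

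(b) Lemmas 1 and 2 use no structure on the points $z_j$. They apply equally to the comparison of $N$ treatments with a control.

(c) The second factor in (2.2) is $n^{o(1)}$, but it is large at realistic sample sizes.

We turn to the switching design, which removes this factor for bounded errors. The tool is the following Gaussian inequality. For $N=1$ it is a Gaussian form of the bound of Salem and Zygmund (1954). Estimates of a related kind, with several logarithmic factors, appear in the work of Krahmer, Mendelson and Rauhut (2014) on random circulant matrices. We need a single logarithm.

The proof uses the transport inequality of Talagrand (1996). Let $\gamma$ be the standard Gaussian law on a Euclidean space, let $\nu$ have density $f$ with respect to $\gamma$, and let $T$ be the optimal map from $\nu$ to $\gamma$ for quadratic cost. Then

$$\int|x-Tx|^2\,d\nu\le2\int\log f\,d\nu. \tag{2.4}$$

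**LEMMA 3.** *Let $M\ge2$ and $\omega=e^{2\pi\iota/M}$. Let $G_0,\ldots,G_{M-1}$ be independent standard Gaussian vectors in $\mathbb C^N=\mathbb R^{2N}$. Put $K=(32\log N)^{1/2}$ and*

$$\Phi(y)^2=\sum_{j=1}^N(|\mathrm{Re}\,y_j|-K)_+^2,\qquad Q(c)=\frac1M\sum_{u=0}^{M-1}\Phi\Big(\sum_tc_t\omega^{ut}G_t\Big)^2 .$$

*Then $E\sup\{Q(c):c\in\mathbb C^M,\ |c|\le1\}\le128+64\log(4M^3)$.*

**PROOF.** The function $\Phi$ is the distance to a convex set, so it is convex and 1-Lipschitz. Hence $Q$ is convex.

We first pass to a finite set. Let $\mathcal C$ consist of the vectors with $|c|^2\le16$ whose coordinates have the form $2^{-h}(\pm1\pm\iota)$, with $h$ an integer in $[0,\log_2M]$. Given $|c|\le1$, round $\max(|c_t|,M^{-1/2})$ up to a power of 2, say $b_t$. Then $\sum b_t^2\le8$, and $c_t$ lies in the square with corners $b_t(\pm1\pm\iota)$. So the unit ball lies in the convex hull of $\mathcal C$. From now on $c$ denotes a measurable maximizer of $Q$ over $\mathcal C$.

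Order the indices as $t_1,\ldots,t_M$, breaking ties by a fixed rule, so that $v_l=|c_{t_l}|^2$ is nonincreasing. Put

$$\xi_l=(t_l,c_{t_l}),\qquad H_l=G_{t_l}.$$

Each $\xi_l$ takes at most $4M^2$ values. Reveal the variables in the order $\xi_1,H_1,\xi_2,H_2,\ldots$. Let $\pi_l$ be the conditional probability of the observed $\xi_l$, given what precedes it. Let $\varphi_l$ be the conditional density of $H_l$ with respect to $\gamma$, given what precedes it, evaluated at the observed $H_l$.

Fix possible values of $\xi_1,\ldots,\xi_h$. On the event that they occur, $(H_1,\ldots,H_h)$ coincides with a fixed $h$-tuple of distinct $G_t$. Hence $(\xi_l,H_l)_{l\le h}$ has a density, with respect to counting measure times $\gamma^h$, that is at most 1. Therefore, w.p.1,

$$\sum_{l\le h}\log(\pi_l\varphi_l)\le0,\qquad h=1,\ldots,M.$$

Since the $v_l$ are nonnegative and nonincreasing, summation by parts gives

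$$\sum_lv_l\log\varphi_l\le\sum_lv_l\log(1/\pi_l)\le16\log\sum_l\pi_l^{-1}.$$

We have $E\pi_l^{-1}\le4M^2$ and $E\varphi_l^{-1}\le1$, so all the terms are integrable. By Jensen's inequality,

$$E\sum_lv_l\log\varphi_l\le16\log(4M^3). \tag{2.5}$$

Let $H_l'$ be the image of $H_l$ under the optimal map from its conditional law to $\gamma$. The map can be chosen measurably in the conditioning variables (Villani, 2009, Corollary 5.22). As $v_l$ is a function of $\xi_l$, (2.4) and (2.5) give

$$E\sum_lv_l|H_l-H_l'|^2\le32\log(4M^3). \tag{2.6}$$

Put $y'(u)=\sum_lc_{t_l}\omega^{ut_l}H_l'$. The Lipschitz property of $\Phi$ and Parseval's identity yield

$$Q(c)\le\frac2M\sum_u\Phi(y'(u))^2+2\sum_lv_l|H_l-H_l'|^2. \tag{2.7}$$

Given everything that precedes $H_l$, the $l$th term of $\mathrm{Re}\,y'_j(u)$ is normal with mean 0 and variance $v_l$. Also $\sum v_l\le16$. Thus $E\exp\{\lambda\,\mathrm{Re}\,y_j'(u)\}\le e^{8\lambda^2}$ for real $\lambda$, and

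$$P\{|\mathrm{Re}\,y_j'(u)|>x\}\le2e^{-x^2/32}.$$

It follows that

$$E\Phi(y'(u))^2\le N\int_0^\infty4x\,e^{-(K^2+x^2)/32}dx=64 .$$

Substitute this and (2.6) into (2.7). □

For a sequence $\{\eta_i\}$ and $1\le m\le n$, let $T(n,m)$ be the maximum of $|\sum_{i\in J}\varepsilon_i\eta_i|$ over the intervals $J\subset\{1,\ldots,n\}$ with at most $m$ elements. Below, "almost every" refers to fair coin tossing. Once chosen, the signs are fixed, and expectations are over the errors alone.

**LEMMA 4.** *For almost every $\varepsilon$ there is $C_\varepsilon<\infty$ such that, for every stationary sequence with $|\eta_i|\le1$ and all $1\le m\le n$,*

$$E\,T(n,m)^2\le C_\varepsilon\,m\log(2n). \tag{2.8}$$

**PROOF.** First let $m\le n$ be powers of 2. Put $N=n/m$, $M=2m$ and $\varepsilon_{ji}=\varepsilon_{(j-1)m+i}$. With $K$ as in Lemma 3, define

$$Z=\sup_f\frac1M\sum_{u=0}^{M-1}\sum_{j=1}^N\Big(m^{-1/2}\Big|\sum_{i=1}^m\varepsilon_{ji}f(u+i)\Big|-\pi^{1/2}K\Big)_+^2 .$$

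The supremum is over real functions on the integers modulo $M$ with $\sum f(i)^2\le M$. Thus $Z$ depends on the signs only.

For the moment regard the signs as random. Let $\zeta_{ji}$, $j\le N$, $i\le M$, be independent standard Gaussian variables in $\mathbb C=\mathbb R^2$. Realize $\varepsilon_{ji}$ as the sign of $\mathrm{Re}\,\zeta_{ji}$ for $i\le m$. Given these signs, $\mathrm{Re}\,\zeta_{ji}$ has mean $(2/\pi)^{1/2}\varepsilon_{ji}$ for $i\le m$, and mean 0 for $i>m$.

Write $f(i)=\sum_tc_t\omega^{it}$, so that $|c|\le1$. Then

$$\Big(\frac{\pi}{2m}\Big)^{1/2}\sum_{i=1}^M\zeta_{ji}f(u+i)=\pi^{1/2}\sum_tc_t\omega^{ut}G_{tj},\qquad G_{tj}=M^{-1/2}\sum_{i=1}^M\zeta_{ji}\omega^{it}.$$

The $G_{tj}$ are again independent and standard. The conditional Jensen inequality and Lemma 3 give $EZ\le C\log(2n)$.

As a function on $[-1,1]^n$, $Z^{1/2}$ is convex, and by the Cauchy–Schwarz inequality it is $2^{1/2}$-Lipschitz. A convex $\ell$-Lipschitz function of independent signs exceeds its mean by $x$ with probability at most $\exp\{-x^2/(8\ell^2)\}$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.10). Hence $P\{Z>C\log(2n)\}\le1/n$ for a suitable $C$. These probabilities are summable over all pairs $m\le n$ of powers of 2. So for almost every $\varepsilon$ we have $Z\le C_\varepsilon\log(2n)$ for all such pairs.

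Fix such an $\varepsilon$ and let $\{\eta_i\}$ be any stationary sequence bounded by 1. For each $u=0,\ldots,m-1$, the sum

$$S_j=\sum_{i=1}^m\varepsilon_{ji}\eta_{(j-1)m+i}$$

has the law of $\sum_{i=1}^m\varepsilon_{ji}\eta_{u+i}$. Average over these $u$ and take $f=(\eta_1,\ldots,\eta_M)$ in the definition of $Z$. This gives

$$\sum_jE\big(m^{-1/2}|S_j|-\pi^{1/2}K\big)_+^2\le2Z .$$

Consequently $E\max_jS_j^2\le m(2\pi K^2+4Z)\le C_\varepsilon m\log(2n)$, with a new constant.

In general, round $n$ up to a power of 2. An interval of length at most $m$ is a disjoint union of dyadic intervals of length at most $m$, with at most two of each length. Minkowski's inequality and a geometric sum give (2.8). □

**THEOREM 2.** *Use the switching design with any sequence $\varepsilon$ satisfying Lemma 4. Assume that $\{e_i\}$ is stationary with $|e_i|\le B$, and that $g\in\mathrm{Lip}(\alpha)$ with constant $H$, where $0<\alpha\le1$.*

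(i) *If $n^{-1}\le a_n\le(2L)^{-1}$, then*

$$E\|g_{2n}-g_0\|^2\le C\Big\{H^2a_n^{2\alpha}+\frac{B^2\log(2n)}{na_n}\Big\},$$

*where $C$ depends only on $\varepsilon$, $k$ and $L$. For $a_n=(\log n/n)^{1/(2\alpha+1)}$ the bound is of order $(\log n/n)^{2\alpha/(2\alpha+1)}$.*

(ii) *If $a_n=(\log^2n/n)^{1/(2\alpha+1)}$, then $\|g_{2n}-g_0\|=o(a_n^\alpha\log\log n)$ w.p.1.*

**PROOF.** By the symmetry of $k$, the denominator in (1.7) is at least $1/2$. The nonzero weights have $|i/n-x|\le La_n+1/n$, so the deterministic error is at most $CHa_n^\alpha$. Their indices lie in an interval with at most $m\le Cna_n$ elements, and we may take $m\le n$.

Define $w_i(x)$ by (1.7) for all integers $i$. If $V$ is the total variation of $k$, then

$$\sum_i|w_{i+1}(x)-w_i(x)|\le\int\big|k\big(y-(na_n)^{-1}\big)-k(y)\big|\,dy\le\frac{V}{na_n}.$$

Summation by parts gives

$$\|g_{2n}-g_0\|\le CHa_n^\alpha+C(na_n)^{-1}T(n,m). \tag{2.9}$$

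Since $|\eta_i|\le2B$, (i) follows from Lemma 4.

For (ii), put $m_j=\lceil C2^ja_{2^j}\rceil$, with $C$ so large that $m\le m_j$ whenever $2^{j-1}<n\le2^j$. For every $\delta>0$ and large $j$, Lemma 4 gives

$$P\{T(2^j,m_j)>\delta\,m_j^{1/2}j\log j\}\le C/(\delta^2j\log^2j).$$

This is summable. The last term of (2.9) is therefore $o\{(na_n)^{-1/2}\log n\log\log n\}$ w.p.1, and $(na_n)^{-1/2}\log n=a_n^\alpha$. □

For $\alpha=1$, part (ii) gives the almost sure rate $n^{-1/3}(\log n)^{2/3}\log\log n$. Thus, for bounded errors and the target $g_0$, the rate of Cheng and Lin holds with room to spare when independence is replaced by stationarity.

The next theorem shows that Theorem 2(i) is optimal, and that both strict stationarity and the choice of design matter. Part (i) is the classical lower bound, proved here for bounded errors. Let $\mathcal L$ be the class of $\mathrm{Lip}(\alpha)$ functions with constant 1. For a fixed design of size $n$ and a class $\mathcal E$ of error laws, put

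$$R_n(\mathcal E)=\inf_{\hat g}\ \sup_{g\in\mathcal L,\ \mathcal E}E\|\hat g-g_0\|.$$

**THEOREM 3.** *Let $0<\alpha\le1$. There is $c>0$ such that, for all large $n$, the following hold.*

(i) *For every design, $R_n(\mathcal E)\ge c(\log n/n)^{\alpha/(2\alpha+1)}$ if $\mathcal E$ consists of the i.i.d. sequences with mean zero and $|e_i|\le1$.*

(ii) *For every design, $R_n(\mathcal E)\ge cn^{-\alpha/(2\alpha+2)}$ if $\mathcal E$ consists of the uncorrelated sequences with mean zero and variance one.*

(iii) *For the design $x_i=i/n$, $R_n(\mathcal E)\ge c$ if $\mathcal E$ consists of the stationary ergodic sequences with mean zero and $|e_i|\le1$.*

**PROOF.** Divide $[0,1]$ into an even number $N$ of equal open cells. Select $N/2$ cells that each receive at most $2n/N$ observations. For each selected cell let $\psi_j(x)$ be the $\alpha$th power of the distance from $x$ to the complement of the cell. Its height is $\rho=(2N)^{-\alpha}$. Sums of distinct $\psi_j$ belong to $\mathcal L$ and vanish at 0.

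For (i), let the errors have density $\cos^2(\pi u/2)$ on $[-1,1]$. Include each $\psi_j$ in $g$ independently with probability $1/2$. The Hellinger affinity between the density and a shift by at most $\rho$ is at least $1-\pi^2\rho^2/8\ge e^{-2\rho^2}$ for small $\rho$. So the Bayes error in deciding whether $\psi_j$ is present is at least $\frac14\exp(-8n\rho^2/N)$.

Take $N\sim C(n/\log n)^{1/(2\alpha+1)}$ with $C$ large. The Bayes error is then at least $\frac14N^{-1/2}$. By independence of the cells, all decisions are correct with probability at most $(1-\frac14N^{-1/2})^{N/2}\to0$. An estimator with error below $\rho/2$ would make them all correctly. This proves (i).

For the other parts, let $U$ and $U'$ be independent, identically distributed random elements of $\mathcal L$. Take $g=U'$ and $e_i=U(x_i)+W_i$, with $W$ independent of both. The data are symmetric in $U$ and $U'$. Writing $U_0=U-U(0)$, we obtain

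$$2E\|\hat g-U_0'\|\ge E\|U_0-U_0'\|. \tag{2.10}$$

For (ii), let $U$ be uniform on the $N$ functions $\pm\psi_j$. The covariance matrix $\Sigma$ of $(U(x_i))_{i\le n}$ has norm at most $4n\rho^2/N^2$. This is at most 1 for $N\sim Cn^{1/(2\alpha+2)}$ with $C$ large. Let $W$ be centered Gaussian with covariance $I-\Sigma$. The errors are uncorrelated with variance one, and the right side of (2.10) is at least $\rho(1-1/N)$.

For (iii), take $W=0$ and $U(x)=(2\pi)^{-1}\cos2\pi(x+u)$, with $u$ uniform on $\{1/n,\ldots,1\}$. The periodic sequence $e_i=U(i/n)$ is stationary and ergodic with mean zero. If $u'$ is the phase of $U'$, the right side of (2.10) is at least $\pi^{-1}E|\sin\pi(u-u')|\ge(2\pi)^{-1}$. □

**REMARK.** We do not know whether the factor $n^{o(1)}$ in Theorem 1 can be reduced to a power of $\log n$ under a moment condition alone. Nor do we claim that the logarithmic factor in Theorem 2(ii) is the best possible.

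## 3. Isotonic Estimation under Stationary Errors

Suppose now that $g$ is nondecreasing. Given values $h_j$ on the grid $\{j/n\}$ and positive weights $v_j$, their isotonic regression is (Barlow et al., 1972)

$$h_i^{**}=\max_{u\le i}\ \min_{t\ge i}\ \sum_{j=u}^tv_jh_j\Big/\sum_{j=u}^tv_j. \tag{3.1}$$

Cheng and Lin applied this map to their kernel estimator. It preserves order, commutes with the addition of constants, and fixes nondecreasing sequences. Hence it cannot increase the uniform distance on the grid to $g_0$ or to $g+\bar e_n$. Extending the result to a step function adds at most the modulus of continuity of $g$ at $1/n$. The consistency and the rates of Theorems 1 and 2 therefore carry over to the isotonic versions of $g_{1n}$ and $g_{2n}$.

In the switching design the smoothing may be omitted, so that no bandwidth has to be chosen. Let $g_n^*(i/n)$ be (3.1) with $h_j=\Delta_j$, $1\le j\le n$, and equal weights.

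**THEOREM 4.** *Under the assumptions of Theorem 2, let $g$ be nondecreasing and $0<a\le b<1$. Then*

$$E\max_{a\le i/n\le b}|g_n^*(i/n)-g_0(i/n)|^2=O\big((\log n/n)^{2\alpha/(2\alpha+1)}\big),$$

*uniformly over $g$ and the error law for given $\alpha$, $H$ and $B$.*

**PROOF.** Let $W_m$ be the largest absolute average of $\varepsilon_j\eta_j$ over an interval of $\{1,\ldots,n\}$ with at least $m$ elements. For $m<i\le n-m$, take $t=i+m$ in (3.1) for an upper bound and $u=i-m$ for a lower bound. Monotonicity gives

$$|g_n^*(i/n)-g_0(i/n)|\le H(m/n)^\alpha+W_m .$$

Grouping the intervals by length, we have

$$W_m\le\sum_{l\ge0:\ 2^lm\le n}(2^lm)^{-1}\,T\big(n,\min(n,2^{l+1}m)\big).$$

Lemma 4 and Minkowski's inequality yield $EW_m^2\le CB^2m^{-1}\log(2n)$. Choose $m=\lceil n(\log n/n)^{1/(2\alpha+1)}\rceil$. For large $n$ the range $m<i\le n-m$ includes every $i$ with $a\le i/n\le b$. □
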